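# Matching Supply and Demand with Few Rate Changes: Order-Sharp Bounds under Normal Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the high-volume production-inventory system of Lu, Squillante and Yao, in which the supply for $N$ periods is fixed in advance, and ask how often the production rate has to change. Demands are independent and normal with a common variance, and their means follow a positive, non-constant, continuously differentiable seasonal curve. The cost parameters are fixed and positive, the lost-sales penalty exceeds the production cost, and holding a unit for one period costs $h/N$. We prove that restricting the plan to $m$ constant-rate runs raises the optimal lost-sales cost by an amount of order $\min\{N/m^2,\,N^{3/2}/m^{7/2}\}$, up to an additive constant. Under backorders, with a charge on the final backlog, the order is $\min\{N/m^2,\,N^{3/2}/m^{4}\}$. The number of changes needed for a bounded loss is therefore of order $N^{3/7}$ under lost sales and $N^{3/8}$ under backorders. The main tool is a perturbation bound for the expected maximum of Brownian motion that holds uniformly over all drifts.

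## 1. Introduction

Lu, Squillante and Yao [9] consider a planner who commits, before a season of $N$ periods, to the supply in every period. They propose to cover the forecast and add a cumulative safety stock $\kappa\sigma\sqrt n$ by period $n$, where $\sigma$ is the standard deviation of one period's demand. The resulting cost, net of the cost of producing the mean demand, is of order $\sqrt N$. They also show that the lost-sales and backorder models become equivalent as the penalty grows.

In their motivating applications, workforce and cloud capacity, altering the supply is expensive. Yet their plan generally sets a new rate in every period, because it follows both the forecast and a curved safety stock. Can the same performance be had with far fewer changes? What must be lost if only $m$ rates are allowed? Is the answer the same for lost sales and for backorders?

We answer these questions, up to constants, for independent normal demands with a smooth, positive, non-constant seasonal mean. The cost parameters are fixed as in Section 2.1, and the benchmark is the best of *all* pre-planned schedules. The orders of magnitude are as follows.

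| | Lost sales | Backorders |
|---|---|---|
| Extra cost of using $m$ rates, up to $O(1)$ | $\min\{N/m^2,\ N^{3/2}/m^{7/2}\}$ | $\min\{N/m^2,\ N^{3/2}/m^{4}\}$ |
| Rates needed for a cost of $O(\sqrt N)$ | $N^{1/4}$ | $N^{1/4}$ |
| Rates needed for a bounded extra cost | $N^{3/7}$ | $N^{3/8}$ |
| Best number of rates when each has a fixed charge | $N^{1/3}$ | $N^{3/10}$ |

Thus the performance of the plan in [9] can be matched asymptotically whenever $m/N^{1/4}\to\infty$, while no plan with $m=o(N^{1/4})$ attains even its order. Beyond this threshold the two inventory models separate. At $m=N^{1/3}$ their extra costs differ by a factor of order $N^{1/6}$.

The exponent $7/2$ has an informal explanation. A plan with $m$ rates misses the cumulative forecast by ripples of height $N/m^2$ and length $N/m$. Backorder costs depend on net demand one period at a time, so the ripples are blurred by noise of size $\sqrt N$. Lost sales depend on a running maximum, which is drawn to the bottom of the nearest ripple. Only the noise within one ripple, of size $\sqrt{N/m}$, provides any blurring. In each model the loss from small ripples is their squared height divided by the relevant noise.

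The obstacle to a proof is that the optimal lost-sales plan has no known formula, and competing plans may be very irregular. We therefore use estimates that hold for every drift. For the lower bound, we improve any given $m$-rate plan by averaging its safety stock over two opposite changes of time. For the upper bound, the same operation produces a smooth near-optimal safety stock, which can then be approximated with few rates.

### 1.1. Related Work

The closest work is [9], from which we take the model and the cost scaling. That paper optimizes over power-law safety stocks and does not limit the number of rates. A related open-loop problem for reflected Brownian motion arises in appointment scheduling. Armony, Atar and Honnappa [2] solve it in the long-horizon limit, but obtain no explicit solution for a fixed horizon. For stationary demand, Goldberg et al. [7] and Xin and Goldberg [12] show that a single order rate is nearly optimal under lost sales when the lead time is long. Our lower bound is driven by seasonality, which is absent there.

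The cost of changing production levels is a classical subject; see Holt et al. [8] and Sobel [11]. That literature mainly seeks decision rules that react to realized demand. Budgets on the number of changes also appear in pricing [5], where they restrict learning. Here the demand law is known, and the budget restricts how closely supply can follow a curve. The order $m^{-2}$ is familiar from piecewise linear approximation [6]. We are not aware of earlier bounds exhibiting the exponent $7/2$ or this separation between the two inventory models.

Our probabilistic tools are the Sudakov–Fernique inequality [1, 4] and the Maurey–Pisier inequality [10]. For general Gaussian vectors, Chatterjee [4] bounds the change in an expected maximum by the square root of the product of the largest change in increment variance and the logarithm of the dimension. Our bound for Brownian motion is linear in the added variance and has no logarithm. The error of observing a Brownian maximum on a grid is known precisely for a constant drift [3]. We need a bound of the same order that is uniform over drifts. Our smoothness argument is in the spirit of the difference-quotient method in the calculus of variations.

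### 1.2. Paper Organization

Section 2 gives the model and preliminary facts. Section 3 develops the estimates for an arbitrary drift. Section 4 proves the lower and upper bounds and then treats backorders. Section 5 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1. Key Performance Measures

Fix $\sigma>0$, $h>0$ and $p>c>0$. Let $\mu$ be a positive, non-constant, continuously differentiable function on $[0,1]$, and write $\mu_*:=\min\mu$ and $\Lambda(t):=\int_0^t\mu$. The demand in period $n=1,\dots,N$ is
$$
D_n=\mu_n+\sigma Z_n,\qquad \mu_n:=N\big[\Lambda(\tfrac nN)-\Lambda(\tfrac{n-1}N)\big],
$$
where the $Z_n$ are independent standard normal variables. Throughout, $C$ and $\eta$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, depend only on $\mu$, $\sigma$ and the cost parameters.

A *plan* is a deterministic vector of supplies $x_1,\dots,x_N\ge0$. It has *$m$ rates* if the periods can be divided into at most $m$ consecutive runs on each of which $x_n$ is constant. Let $X_n$ and $\mathcal D_n$ be the cumulative supply and demand, and let $S_n:=\mathcal D_n-X_n$, with $S_0=0$. As in [9, Proposition 1], the cumulative lost sales and the inventory are
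$$
L_n=\max_{0\le j\le n}S_j,\qquad H_n=L_n-S_n .
$$
With the holding cost of [9, Section 4.2], the net cost of the plan is
$$
\begin{aligned}
\mathcal C_N(x)&:=c\sum_{n=1}^N(x_n-\mu_n)+p\,\mathsf E[L_N]+\frac hN\sum_{n=1}^N\mathsf E[H_n]\\
&=(p-c)\,\mathsf E[L_N]+c\,\mathsf E[H_N]+\frac hN\sum_{n=1}^N\mathsf E[H_n].
\end{aligned}\tag{1}
$$

Let $V_N(m)$ be the infimum of (1) over plans with $m$ rates, and let $V_N:=V_N(N)$. The plan $x_n=\mu_n$ shows that $V_N\le C\sqrt N$. Since $L_N\ge S_N^+$ and $H_N\ge S_N^-$, we also have $V_N\ge\eta\sqrt N$. We will compare $V_N(m)-V_N$ with
$$
\rho_N(m):=\min\{N/m^2,\ N^{3/2}/m^{7/2}\}.
$$

### 2.2. Useful Facts about Gaussian Maxima

Let $G$ be a centered Gaussian process with continuous paths on a nonempty compact set $T$, which may be finite. For a continuous deterministic function $f$, define
$$
\gamma_G(s,t):=\mathsf E[(G_t-G_s)^2],\qquad \Psi(G):=\mathsf E\Big[\max_{t\in T}\{G_t-f(t)\}\Big].
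$$
We suppress the dependence of $\Psi$ on $T$ and $f$. Below, $Z$ is a standard normal variable.

**(G1)** If $\gamma_G\le\gamma_{G'}$, then $\Psi(G)\le\Psi(G')$. This is the Sudakov–Fernique inequality with a common mean [1, Theorem 2.2.3]. In particular, $\Psi(G)$ depends on $G$ only through $\gamma_G$.

**(G2)** Suppose $\mathsf{Var}(G_t)\le a^2$ for all $t$, and let $\bar G:=\max_tG_t$. Then, for every convex Lipschitz function $\chi$,
$$
\mathsf E[\chi(\bar G-\mathsf E\bar G)]\le\mathsf E[\chi(\tfrac\pi2aZ)].
$$
Indeed, the Maurey–Pisier inequality [10, Theorem 2.2] states that
$$
\mathsf E[\chi(F(\mathbf Z)-\mathsf EF(\mathbf Z))]\le\mathsf E[\chi(\tfrac\pi2\langle\nabla F(\mathbf Z),\mathbf Z'\rangle)]
$$
for Lipschitz $F$ and independent standard normal vectors $\mathbf Z,\mathbf Z'$. For finite $T$, the maximum is such an $F$ with $|\nabla F|\le a$. The general case follows by approximation.

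### 2.3. Removing the Sign Constraint

It is convenient to allow *signed* plans, in which $x_n$ may be negative. Let $V_N^\circ(m)$ and $V_N^\circ$ be the corresponding infima of (1).

**Proposition 1.** *For all $m$, we have $V_N^\circ(m)\le V_N(m)$ and $V_N(5m)\le V_N^\circ(m)+C$. In particular, $0\le V_N-V_N^\circ\le C$.*

**Proof.** The first inequality is immediate. Given a signed plan with $m$ rates, put
$$
X_n':=\max\Big\{0,\ \min_{j\ge n}X_j\Big\}.
$$
This sequence is nondecreasing and starts at zero. On each run of the original plan, it is a linear function truncated above and below. It therefore defines a plan with $5m$ rates.

For $i\le n$, there is a $j\in[i,n]$ with $X_n'-X_i'\le X_n-X_j$. If $\min_{j\ge i}X_j$ is attained by period $n$, take a minimizer in $[i,n]$. Otherwise $X_n'=X_i'$, and we take $j=n$. Also, $X_i'\ge X_j$ for some $j\ge i$. The new plan thus satisfies
$$
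L_N'\le\hat L_N,\qquad H_n'\le\hat L_n-S_n,\qquad\text{where}\quad\hat L_n:=\max_{0\le i\le j\le n}(\mathcal D_i-X_j).
$$

With $Y_i:=Z_1+\dots+Z_i$, we have $\mathcal D_i-X_j\le\sigma Y_i+\mathsf E[S_j]-\mu_*(j-i)$. Since
$$
|i-i'|\le|j-j'|+|(j-i)-(j'-i')|,
$$
(G1) allows us to replace $Y_i$ by $Y_j+Y'_{j-i}$, where $Y'$ is an independent copy of $Y$. Hence
$$
\mathsf E[\hat L_n]\le\mathsf E[L_n]+\mathsf E\Big[\sup_{k\ge0}(\sigma Y_k'-\mu_*k)\Big]\le\mathsf E[L_n]+\frac{\sigma^2}{2\mu_*},
$$
the last term being the mean supremum of the corresponding Brownian motion. The second expression in (1) completes the proof. $\square$

## 3. Estimating Lost Sales under an Arbitrary Drift

From now on, $B$ is a standard Brownian motion, $T\subseteq[0,1]$, and $d_\ell(s,t):=\min\{|t-s|,\ell\}$. All Gaussian processes are centered and taken in their continuous versions.

### 3.1. Perturbing the Demand Process

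**Theorem 2.** *Let $A$ be a Gaussian process on $[0,1]$ with $\gamma_A\le\sum_iv_id_{\ell_i}$, a finite sum with $v_i\ge0$ and $\ell_i>0$. Put $\delta:=10^3\sum_iv_i\sqrt{\ell_i}$. For every $T$ and $f$:*

*(a) if $A$ is independent of $B$, then $\Psi(B+A)\le\Psi(B)+\delta$;*

*(b) if $G$ is Gaussian and $\gamma_G+\gamma_A=\gamma_B$, then $\Psi(G)\ge\Psi(B)-\delta$.*

**Proof.** Let $U_t:=W(t+\ell)-W(t)$, where $W$ is a two-sided Brownian motion independent of $B$. Then $\mathsf{Var}(U_t)=\ell$ and $\gamma_U=2d_\ell$. Define
$$
\Delta(\ell,v):=\sup_{T,f}\big[\Psi(B+\sqrt v\,U)-\Psi(B)\big],\qquad\Delta(\ell):=\Delta(\ell,2).
$$
Since $\gamma_U\le2\gamma_B$, (G1) gives $\Delta(\ell)\le\sqrt2\,\mathsf E[\max_{[0,1]}U]\le2$.

An independent perturbation can be absorbed into $f$ by conditioning on it. Consequently, the bounds for several independent perturbations add. In particular, $\Delta(\ell,v)$ is subadditive in $v$.

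*Step 1: dependence on $v$.* Let $R_t:=\frac12[W'(t+\ell)+W'(t)]$, with $W'$ a further independent Brownian motion. The parallelogram law gives $\gamma_R+\frac14\gamma_U=\gamma_B$. The convex function $\chi(a):=\Psi(R+\frac a2U)$ therefore satisfies
$$
\chi(\sqrt{1+4v})=\Psi(B+\sqrt v\,U).
$$
For $0\le v\le2$, convexity yields
$$
\chi(\sqrt{1+4v})-\chi(1)\le\frac{\sqrt{1+4v}-1}{2}\,[\chi(3)-\chi(1)]\le v\Delta(\ell).
$$
By subadditivity,
$$
\Delta(\ell,v)\le v\Delta(\ell)\qquad\text{for all }v\ge0.\tag{2}
$$

*Step 2: passing to a longer scale.* Let $L:=K\ell$ with $K:=46^2$, and let $e_i(t):=(1-|t/L-i|)^+$ for integers $i$. These functions satisfy
$$
\sum_ie_i=1,\qquad\sum_ie_i^2\ge\frac12,\qquad\sum_i[e_i(t)-e_i(s)]^2\le\frac{2d_L(s,t)}L.\tag{3}
$$
Put $Q_t:=\sum_ie_i(t)U^{(i)}_t$, where the $U^{(i)}$ are independent copies of $U$. The correlation of $U_s$ and $U_t$ is $1-d_\ell/\ell$, so $\mathsf{Var}(U_t\mid U_s)\ge d_\ell$. Hence
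$$
\gamma_Q(s,t)\ge\sum_ie_i(t)^2\,\mathsf{Var}(U_t\mid U_s)\ge d_\ell(s,t)/2 .
$$
By (G1), $\Psi(B+\sqrt2U)\le\Psi(B+3Q)$.

Let $\bar U_i$ be the maximum of $U^{(i)}$ over the support of $e_i$. These variables are independent and identically distributed, and their mean is at most $2\sqrt L$ by (G1). We bound $Q_t$ by $\sum_ie_i(t)\bar U_i$ and apply (G2) to one $\bar U_i$ at a time. With independent standard normal variables $Z_i'$, this gives
$$
\Psi(B+3Q)\le6\sqrt L+\Psi\Big(B+\tfrac{3\pi}2\sqrt\ell\sum_ie_iZ_i'\Big).
$$
By (3), the last perturbation has increment variance at most $2(23/K)d_L$. It follows from (G1) and (2) that $\Delta(\ell)\le6\sqrt{K\ell}+(23/K)\Delta(K\ell)$, that is,
$$
\frac{\Delta(\ell)}{\sqrt\ell}\le276+\frac12\,\frac{\Delta(K\ell)}{\sqrt{K\ell}}.
$$
Iterating, and using $\Delta\le2$, we obtain $\Delta(\ell)\le552\sqrt\ell$.

*Step 3: conclusion.* By (G1), we may replace $A$ in (a) by a sum of independent processes $\sqrt{v_i/2}\,U$ at the scales $\ell_i$. This proves (a), with $276$ in place of $10^3$. For (b), we may take $G$, $A$ and $B$ independent. Convexity of $a\mapsto\Psi(G+aA)$ gives
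$$
\Psi(B)-\Psi(G)\le\Psi(G+2A)-\Psi(B)=\Psi(B+\sqrt3A)-\Psi(B)\le828\sum_iv_i\sqrt{\ell_i}.\qquad\square
$$

### 3.2. Brownian Approximation

A *profile* is a continuous function $f$ on $[0,1]$ with $f(0)=0$. Define its expected lost sales, expected inventory and cost by
$$
M_f(t):=\mathsf E\Big[\max_{s\le t}\{B_s-f(s)\}\Big],\qquad I_f:=M_f+f,\qquad J(f):=cf(1)+pM_f(1)+h\int_0^1I_f .
$$
The functional $J$ is convex, and is Lipschitz in the supremum norm. Both $M_f$ and $I_f$ are nonnegative, and $M_f$ is nondecreasing. Rewriting $J$ as in (1), we see that
$$
M_f(1)+I_f(1)+\int_0^1I_f\le CJ(f).\tag{4}
$$

Define $M_f^N$ and $J_N$ in the same way, with the maximum restricted to the grid $\{0,1/N,\dots,1\}$ and the integral replaced by the average over $1/N,\dots,1$. The analogue of (4) holds for $J_N$. Let $J^*$ and $J_N^*$ be the two infima; both lie in $[0,J(0)]$.

Put $\lambda:=\sqrt N/\sigma$. A signed plan corresponds to the grid values of a profile through
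$$
X_n=\sigma\sqrt N\,(f+\lambda\Lambda)(n/N),\qquad\mathcal C_N(x)=\sigma\sqrt N\,J_N(f).\tag{5}
$$
Thus $f$ is the scaled safety stock. For $\theta\in[0,1)$, let $f^\theta$ have the same endpoint values as $f$, with $f^\theta(n/N):=f((n-\theta)/N)$ for $0<n<N$.

**Proposition 3.** *(a) If $f$ is linear between grid points, then $J(f)\le(1+C/N)J_N(f)+CN^{-1/2}$.*

*(b) For every profile $f$, there is a $\theta$ such that $J_N(f^\theta)\le(1+C/N)J(f)+CN^{-1/2}$.*

*Consequently, $|J_N^*-J^*|\le CN^{-1/2}$.*

**Proof.** (a) Let $G$ be the linear interpolation of $B$ on the grid, and let $A:=B-G$. The two processes are independent, and $\gamma_A\le d_{1/N}$. Theorem 2(b) gives $M_f(n/N)\le M_f^N(n/N)+10^3N^{-1/2}$. The claim now follows from
$$
\int_0^1M_f\le\frac1N\sum_{n=1}^NM_f(\tfrac nN),\qquad\int_0^1f=\frac1N\sum_{n=1}^Nf(\tfrac nN)-\frac{f(1)}{2N},
$$
together with $-f(1)\le M_f^N(1)\le CJ_N(f)$.

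(b) Set $s_0=0$, $s_N=1$, and $s_n=(n-\theta)/N$ otherwise. Rescaling the first and last increments of $(B_{s_n})$ produces a copy of $(B_{n/N})$, at an expected uniform distance of at most $2N^{-1/2}$. Therefore
$$
J_N(f^\theta)\le cf(1)+pM_f(1)+\frac hN\sum_{n=1}^{N-1}I_f(s_n)+\frac hNI_f(1)+CN^{-1/2}.
$$
Average over a uniform $\theta$ and use (4). $\square$

### 3.3. Averaging over Changes of Time

A *clock* is an increasing bi-Lipschitz bijection of $[0,1]$. Given two clocks $\varphi_+,\varphi_-$ and a function $F$, write $\hat F:=\frac12(F\circ\varphi_++F\circ\varphi_-)$.

**Proposition 4.** *For every profile $f$, we have*
$$
J(\hat f)\le J(f)+(p+h)\delta+\frac h2\int_0^1\big[I_f\circ\varphi_++I_f\circ\varphi_--2I_f\big]\tag{6}
$$
*in each of the following cases.*

*(a) $\frac12\big(\sqrt{\varphi_+'}+\sqrt{\varphi_-'}\big)\ge1-\delta$ almost everywhere, with $\delta\in[0,1]$.*

*(b) $\varphi_\pm(t)=t\pm\xi(t)$, and there are non-overlapping intervals of length $\ell$ on each of which $|\xi'|\le\varepsilon\le\frac12$ and $\xi$ has equal endpoint values. Outside these intervals, $|\xi'|\le\varepsilon_0\le\frac12$. Here $\delta=C(\varepsilon_0^2+\varepsilon^2\sqrt\ell)$.*

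**Proof.** We construct jointly Gaussian processes $G^\pm$, distributed as $B\circ\varphi_\pm$, whose average $G$ satisfies $\Psi(G)\ge\Psi(B)-\delta$ for every index set and drift. Given these, subadditivity of the maximum yields
$$
M_{\hat f}(t)\le\delta+\mathsf E\Big[\max_{s\le t}\{G_s-\hat f(s)\}\Big]\le\delta+\tfrac12\big[M_f(\varphi_+(t))+M_f(\varphi_-(t))\big].
$$
Since the clocks fix the endpoints, (6) follows.

In case (a), take $G_t^\pm:=\int_0^t\sqrt{\varphi_\pm'}\,dW$. By (G1) and $\mathsf E[\max_{[0,1]}B]\le1$,
$$
\Psi(G)\ge\Psi((1-\delta)B)\ge\Psi(B)-\delta .
$$

In case (b), let $a_\pm:=\sqrt{1\pm\xi'}$, so that $|a_\pm-1|\le|\xi'|$. On each of the given intervals $P$, the functions $a_\pm1_P$ and $1_P$ have the same $L^2$ norm, and their distance is at most $\varepsilon\|1_P\|$. The plane rotation of $L^2(P)$ that takes $a_\pm1_P$ to $1_P$ is therefore within $\varepsilon$ of the identity in operator norm. Let $O_\pm$ act by these rotations on the intervals, and as the identity elsewhere. Define
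$$
K_\pm u:=O_\pm(a_\pm u),\qquad G_t^\pm:=\int_0^1K_\pm1_{[0,t]}\,dW .
$$
Because $O_\pm$ is orthogonal, $G^\pm$ has the required law.

The operator $\frac12(K_+-K_-)$ preserves each $L^2(P)$, has norm at most $2\varepsilon$ there, and annihilates $1_P$. Outside the intervals, it is multiplication by a function bounded by $\varepsilon_0$. An interval $[s,t]$ covers at most two of the $P$ partially. Hence $A:=\frac12(G^+-G^-)$ satisfies
$$
\gamma_A\le\varepsilon_0^2d_1+8\varepsilon^2d_\ell .
$$
Finally, $\gamma_G+\gamma_A=\frac12(\gamma_{G^+}+\gamma_{G^-})=\gamma_B$, so Theorem 2(b) applies. $\square$

## 4. Cost Minimization with Few Rate Changes

### 4.1. Lower Bound

Choose an interval $[t_1,t_2]\subset(0,1)$, a sign $\varsigma\in\{-1,1\}$ and a number $a>0$ such that $\varsigma\mu'\ge a$ on $[t_1,t_2]$. Fix $\zeta\in C^2[0,1]$ with $\zeta(0)=\zeta(1)=0$ and $\zeta=1$ on this interval. Shortening the interval, we may assume that $(t_2-t_1)\|\zeta'\|_\infty\le1$.

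Within a run of constant production, the safety stock inherits the curvature of the cumulative forecast. We exploit this by averaging slightly more where the safety stock is concave, or slightly less where it is convex.

**Proposition 5.** *For $1\le m\le N$, we have $V_N^\circ(m)-V_N^\circ\ge\eta\,\rho_N(m)-C$.*

**Proof.** We may assume that $N$ is large and $m\le N^{3/7}$, since otherwise $\rho_N(m)$ is bounded. Take any signed plan with $m$ rates. Let $g$ be the profile in (5) for which $g+\lambda\Lambda$ is linear between rate changes.

*Step 1: the change of time.* Divide $[t_1,t_2]$ into $2m$ cells of length $\ell:=(t_2-t_1)/(2m)$. At least $m$ cells have no rate change in their interior; call them *free*. On a free cell, $g''=-\lambda\mu'$.

Let $r:=\ell/8$ and $0<\varepsilon\le\frac14$. On a free cell with midpoint $t_0$, put
$$
\xi_1(t):=\varsigma\varepsilon\,(\ell/4-|t-t_0|)^+,
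$$
and let $\xi_1=0$ elsewhere. Set $\xi:=r\zeta+\xi_1$. Proposition 4(b) applies to the free cells with $\varepsilon_0=r\|\zeta'\|_\infty$. Writing $\Sigma_F(t,y):=F(t+y)+F(t-y)$, we obtain
$$
J^*\le J(g)+C(\ell^2+\varepsilon^2\sqrt\ell)+\frac h2\int_0^1\big[\Sigma_{I_g}(t,\xi(t))-2I_g(t)\big]dt.\tag{7}
$$

*Step 2: the integral in (7).* First replace $\xi$ by $r\zeta$. The substitution $u=t\pm r\zeta(t)$ has $dt/du=1\mp r\zeta'(u)+O(r^2)$. The first-order terms cancel, and (4) gives
$$
\int_0^1\big[\Sigma_{I_g}(t,r\zeta(t))-2I_g(t)\big]dt\le C\ell^2J(g).\tag{8}
$$

It remains to estimate the effect of adding $\xi_1$, which we do separately for the two terms of $I_g=M_g+g$. The function $M_g$ is nondecreasing, and its arguments move by at most $\varepsilon\ell$. Extending it by constants outside $[0,1]$, we can bound its contribution by
$$
2\int_{\mathbb R}[M_g(t+\varepsilon\ell)-M_g(t-\varepsilon\ell)]\,dt=4\varepsilon\ell M_g(1)\le C\varepsilon\ell J(g).\tag{9}
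$$

Now suppose that $\xi_1(t)\ne0$ and that $y$ lies between $r$ and $r+\xi_1(t)$. Then $\ell/16\le y\le3\ell/16$, and $[t-y,t+y]$ lies in a free cell. Therefore
$$
\varsigma\,\partial_y\Sigma_g(t,y)=-\lambda\int_{t-y}^{t+y}\varsigma\mu'\le-\frac{\lambda a\ell}8 .
$$
Each free cell contributes $\varepsilon\ell^2/16$ to $\int|\xi_1|$. The contribution of $g$ is thus at most
$$
-\frac{\lambda a\ell}8\cdot\frac{m\varepsilon\ell^2}{16}=-\frac{a(t_2-t_1)}{256}\,\varepsilon\lambda\ell^2.\tag{10}
$$

*Step 3: the choice of $\varepsilon$.* Let $\Gamma:=J(g)-J^*\ge0$. Substitute (8)–(10) into (7), write $J(g)=J^*+\Gamma$, and move the terms in $\Gamma$ to the left. This gives constants $C_1,\eta_1>0$ with
$$
C_1\Gamma\ge\eta_1\varepsilon\lambda\ell^2-C_1(\varepsilon^2\sqrt\ell+\varepsilon\ell+\ell^2).
$$
Take $\varepsilon:=\eta_2\min\{1,\lambda\ell^{3/2}\}$, where $\eta_2:=\min\{1/4,\ \eta_1/(2C_1)\}$. The term in $\varepsilon^2$ is then at most half of the positive term.

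Since $m\le N^{3/7}$, we have $\lambda\ell\ge\eta N^{1/14}$. For large $N$, this implies $\varepsilon\ge\eta_2\ell$, and the terms $\varepsilon\ell$ and $\ell^2$ are negligible compared with $\varepsilon\lambda\ell^2$. Hence
$$
\Gamma\ge\eta\min\{\lambda\ell^2,\lambda^2\ell^{7/2}\}\ge\eta\,\rho_N(m)/\sqrt N .
$$

Finally, $g$ is within $C\lambda/N^2$ of its linear interpolation on the grid. Proposition 3 therefore gives
$$
J_N(g)\ge J_N^*+\frac{\eta\,\rho_N(m)-C}{\sqrt N}.
$$
Multiplying by $\sigma\sqrt N$ proves the claim. $\square$

### 4.2. Upper Bound

We first show that some near-optimal safety stock has little curvature. If every one had much, averaging would push its cost below the optimum.

**Proposition 6.** *For all sufficiently small $r>0$, there is a profile $\tilde f\in C^2(0,1)$ such that*
$$
J(\tilde f)\le J^*+Cr^2,\qquad\int_0^1t^2(1-t)^2|\tilde f''(t)|\,dt\le C/r.
$$

**Proof.** Choose $f$ with $J(f)\le J^*+r^2$. We use the coordinate $t=\tau(y):=1/(1+e^{-y})$, $y\in\mathbb R$. The weight $w:=\tau'=\tau(1-\tau)$ satisfies $|w'|\le w$ and $|w''|\le w$, and hence $w(y+z)\le e^{|z|}w(y)$. Put $F:=f\circ\tau$ and $\mathcal I:=I_f\circ\tau$. By (4), $\int\mathcal Iw\le C$.

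*Step 1: a family of clocks.* Let $\xi(y):=z+\beta(y)$, where $z$ is a constant and
$$
|z|\le2r,\qquad|\beta|\le Cr^2,\qquad|\beta'|\le Cr,\qquad|\beta''|\le C.\tag{11}
$$
Define $\varphi_\pm(\tau(y)):=\tau(y\pm\xi(y))$. Then
$$
\varphi_\pm'(\tau(y))=(1\pm\xi')\frac{w(y\pm\xi)}{w(y)}=1\pm\Big(\xi'+\xi\frac{w'}w\Big)+O(r^2).
$$
So these are clocks, and Proposition 4(a) applies with $\delta=Cr^2$.

In $\int\mathcal I(y\pm\xi(y))w(y)\,dy$, substitute $u=y\pm\xi(y)$. We have $y=u\mp z+O(r^2)$, so the new weight is
$$
\frac{w(y)}{1\pm\beta'(y)}=w(u\mp z)\mp(w\beta)'(u\mp z)+O(r^2w(u)).
$$
Also, $w(u-z)+w(u+z)-2w(u)=O(r^2w(u))$. Thus (6) becomes
$$
J(\hat f)\le J^*+Cr^2+\frac h2\int\mathcal I(u)\big[(w\beta)'(u+z)-(w\beta)'(u-z)\big]du.\tag{12}
$$

*Step 2: the cost.* Let $k_0$ be a smooth even probability density supported in $[-r,r]$, with $\|k_0^{(j)}\|_1\le Cr^{-j}$ for $j=1,2$. Let $k$ be its convolution with the uniform density on $[-r,r]$. Define $\tilde f$ by $\tilde f\circ\tau:=F*k$, with the same endpoint values as $f$.

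This profile is the average, with weight $k(z)$, of the profiles $\hat f$ obtained with $\beta=0$. By (12) and convexity, $J(\tilde f)\le J^*+Cr^2$.

*Step 3: the curvature.* Let $\omega:=-\operatorname{sign}(\mathcal I*k)''$. Take $z=r$, and define $\beta$ by $w\beta:=r^2\,k_0*(w\omega)$. Then $|(w\beta)^{(j)}|\le Cr^{2-j}w$ for $j=0,1,2$, which implies (11). The bracket in (12) equals $2r^3\,k''*(w\omega)$. Since $J(\hat f)\ge J^*$, we conclude that
$$
\int w\,|(\mathcal I*k)''|\le C/r .
$$

The function $\mathcal I-F=M_f\circ\tau$ is nondecreasing and bounded by $C$. Hence $\|((\mathcal I-F)*k)''\|_1\le C\|k'\|_1\le C/r$. Moreover, $\int w|F|\le C$ gives $\int w|(F*k)'|\le C/r$. By the chain rule,
$$
w^2\,|\tilde f''\circ\tau|\le|(F*k)''|+|(F*k)'| .
$$
Integrating against $dt=w\,dy$ completes the proof. $\square$

We now approximate the safety stock and the forecast separately.

**Proposition 7.** *For $1\le m\le N$, we have $V_N^\circ(m)-V_N^\circ\le C\rho_N(m)+C$.*

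**Proof.** We may assume that $N$ is large. Since $V_N^\circ(m)$ is nonincreasing in $m$, we may also assume that $m\le N^{3/7}$. If $m\le N^{1/4}$, let the cumulative supply interpolate the cumulative forecast over $m$ nearly equal runs. This plan costs at most $C\sqrt N+CN/m^2\le C\rho_N(m)$. It remains to treat $N^{1/4}<m\le N^{3/7}$.

*Step 1: the safety stock.* Take $\tilde f$ from Proposition 6 with $r=N^{-1/4}$. By Proposition 3, some $\theta$ satisfies $J_N(\tilde f^\theta)\le J_N^*+CN^{-1/2}$.

For $0<q\le\frac14$, start at $0$ and repeatedly step from $n$ to $n+\max\{1,\lfloor qn\rfloor\}$, truncating the last step at $\lfloor N/2\rfloor$. Add the reflections of these points about $N/2$. We obtain $O(q^{-1}\log N)$ points $0=n_0<n_1<\cdots$, ending at $N$. With $q=C_0(\log N)/m$ for a suitable constant $C_0$, they form at most $m/6$ cells.

Every cell of length at least two satisfies $n_{i+1}-n_i\le q\min\{n_i,N-n_{i+1}\}$. For such a cell, put
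$$
P_i:=\Big[\frac{n_i-\theta}N,\frac{n_{i+1}-\theta}N\Big],\qquad E_i:=|P_i|\int_{P_i}|\tilde f''| .
$$
Then $|P_i|\le4q\,t(1-t)$ for $t\in P_i$, and $\tilde f$ is within $E_i$ of its chord on $P_i$.

Let $\bar f$ agree with $\tilde f^\theta$ at the points $n_i/N$. At the grid points inside cell $i$, let it equal the chord of $\tilde f^\theta$ plus $E_i$. It has at most three linear pieces per cell, and so at most $m/2$ in all. On cell $i$, we have $0\le\bar f-\tilde f^\theta\le2E_i$. Raising a profile can only reduce lost sales, and the terminal value is unchanged. Hence
$$
J_N(\bar f)-J_N^*\le\frac C{\sqrt N}+2h\sum_i|P_i|E_i\le\frac C{\sqrt N}+\frac{Cq^2}r\le\frac{C\rho_N(m)}{\sqrt N}.\tag{13}
$$
The last step uses $\rho_N(m)\ge1$ and $N^{3/4}(\log N)^2/m^2\le C\rho_N(m)$, both valid for $m\le N^{3/7}$.

*Step 2: the forecast.* Let $\bar\Lambda$ interpolate $\Lambda$ linearly over at most $m/2$ intervals with grid endpoints, each of length at most $\ell:=C/m$. Put $\psi:=\lambda(\bar\Lambda-\Lambda)$. By (5), the profile $\bar f+\psi$ defines a signed plan with $m$ rates. We have $|\psi|\le C\lambda\ell^2$ and $|\psi'|\le C\lambda\ell$. The first of these bounds gives
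$$
J_N(\bar f+\psi)\le J_N(\bar f)+C\lambda\ell^2.\tag{14}
$$

Together, the two bounds give $[\psi(t)-\psi(s)]^2\le C\lambda^2\ell^3d_\ell(s,t)$. Let $Z$ be independent of $B$, and set $A:=\sqrt{\pi/2}\,Z\psi$. The conditional mean of $A$ given the sign of $Z$ is $\pm\psi$. By Jensen's inequality and Theorem 2(a),
$$
\tfrac12\big[M^N_{\bar f+\psi}+M^N_{\bar f-\psi}\big]\le M^N_{\bar f}+C\lambda^2\ell^{7/2}
$$
at every grid point. The remaining terms of $J_N$ are linear in the profile, and $J_N(\bar f-\psi)\ge J_N^*$. Therefore
$$
J_N(\bar f+\psi)-J_N^*\le2[J_N(\bar f)-J_N^*]+C\lambda^2\ell^{7/2}.\tag{15}
$$
Take the better of (14) and (15), apply (13), and multiply by $\sigma\sqrt N$. $\square$

It remains to restore the sign constraint. By Proposition 1,
$$
V_N^\circ(m)-V_N^\circ-C\le V_N(m)-V_N\le V_N^\circ(\lfloor m/5\rfloor)-V_N^\circ+C,
$$
where the second inequality requires $m\ge5$. For $m<5$, the zero plan costs at most $CN\le C\rho_N(m)$. Propositions 5 and 7 thus yield our main result.

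**Theorem 8.** *Under the assumptions of Section 2.1, there are constants $\eta,C>0$ such that, for all $1\le m\le N$,*
$$
\eta\min\Big\{\frac N{m^2},\frac{N^{3/2}}{m^{7/2}}\Big\}-C\ \le\ V_N(m)-V_N\ \le\ C\min\Big\{\frac N{m^2},\frac{N^{3/2}}{m^{7/2}}\Big\}+C .
$$

### 4.3. Separation of the Lost-Sales and Backorder Models

For a fixed backlog cost $b>0$, consider the objective
$$
c\sum_{n=1}^N(x_n-\mu_n)+p\,\mathsf E[S_N^+]+\frac1N\sum_{n=1}^N\mathsf E[bS_n^++hS_n^-].\tag{16}
$$
This is the backorder cost of [9] with an added charge on the final backlog. Without that charge, an unrestricted planner would profit from abandoning late demand. Let $V_N^b(m)$ be the infimum of (16) over plans with $m$ rates, let $V_N^b:=V_N^b(N)$, and put
$$
\rho_N^b(m):=\min\{N/m^2,\ N^{3/2}/m^4\}.
$$

**Theorem 9.** *Under the same assumptions, for all $1\le m\le N$,*
$$
\eta\,\rho_N^b(m)-C\le V_N^b(m)-V_N^b\le C\rho_N^b(m)+C .
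$$

**Proof.** By monotonicity in $m$, it suffices to consider large $N$ and $m\le N^{2/5}$. Over signed plans, (16) separates into one newsvendor problem for each $X_n$. Let $V^\dagger$ be the resulting minimum.

For $n<N$, the best cumulative supply is
$$
X_n^*=N\Lambda(n/N)+\kappa\sigma\sqrt n,
$$
where $\kappa$ is the $b/(b+h)$ quantile of $Z$. Also, $X_N^*=N\Lambda(1)+O(\sqrt N)$. The convex function $z\mapsto\mathsf E[b(Z-z)^++h(Z-z)^-]$ has a positive, bounded second derivative and a bounded first derivative. Its excess over its minimum is therefore comparable to $\min\{|z-\kappa|,|z-\kappa|^2\}$. With $\delta_n:=X_n-X_n^*$, the excess of (16) over $V^\dagger$ is at least a constant times
$$
\frac1N\sum_{n<N}\min\{|\delta_n|,\ \delta_n^2/\sqrt n\}.\tag{17}
$$
When $X_N=X_N^*$, it is also at most a constant times (17).

*Lower bound.* Let $j:=\lfloor(t_2-t_1)N/(8m)\rfloor$. For at least $\eta N$ values of $n$, the window $[n-j,n+j]$ lies in $[t_1N,t_2N]$ and has no rate change in its interior. Inside such a window, the second differences of $\delta$ are $-(\mu_{i+1}-\mu_i)+O(N^{-3/2})$. They have a common sign and magnitude at least $a/(2N)$, so
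$$
|\delta_{n-j}-2\delta_n+\delta_{n+j}|\ge\frac{aj^2}{2N}\ge\frac{\eta N}{m^2}.
$$
Each index occurs in at most three such triples. Hence $|\delta_n|\ge\eta N/m^2$ for at least $\eta N$ indices, and (17) is at least $\eta\rho_N^b(m)$.

*Upper bound.* The zero plan suffices for $m<4$. Otherwise, let $j:=\lceil N/(m-3)\rceil$. Interpolate $X^*$ linearly on $[0,N-1]$, with knots at the multiples of $j$ and at $N-1$, and set $X_N=X_N^*$. Then
$$
|\delta_n|\le Cj^2/N+C\min\{\sqrt n,\ j^2n^{-3/2}\}.
$$
The first term contributes at most $C\rho_N^b(m)$ to (17). The second contributes at most $Cj^{3/2}/N\le C\sqrt N\,m^{-3/2}\le C\rho_N^b(m)$.

All supplies before the last period are at least $\mu_*/2$, and $X_N\ge X_{N-1}-C\sqrt N$. Replacing $X_n$ by $\min\{X_n,X_N\}$ gives a nonnegative plan with $m$ rates. This alters $O(\sqrt N)$ cumulative supplies by $O(\sqrt N)$ each, at a total cost of $O(1)$.

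We have shown that
$$
\eta\rho_N^b(m)\le V_N^b(m)-V^\dagger\le C\rho_N^b(m)+C .
$$
Taking $m=\lfloor N^{2/5}\rfloor$ gives $0\le V_N^b-V^\dagger\le C$, which completes the proof. $\square$

Both $V_N$ and $V_N^b$ are of order $\sqrt N$. Theorems 8 and 9 therefore have the following consequences.

**Corollary 10.** *Under the same assumptions, let $N\to\infty$ and $m=m(N)$.*

*(a) In either model, the best cost with $m$ rates is $O(\sqrt N)$ if and only if $m=\Omega(N^{1/4})$. Its ratio to the optimal pre-planned cost tends to one if and only if $m/N^{1/4}\to\infty$.*

*(b) The extra cost is bounded if and only if $m=\Omega(N^{3/7})$ under lost sales, and if and only if $m=\Omega(N^{3/8})$ under backorders.*

*(c) Suppose each run incurs a fixed positive charge. Then the optimal number of runs, and the resulting extra cost including the charges, are both $\Theta(N^{1/3})$ under lost sales and $\Theta(N^{3/10})$ under backorders.*

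For (c), note that $\rho_N$ and $\rho_N^b$ are decreasing, and that they equal $m$ at $m=N^{1/3}$ and $m=N^{3/10}$, respectively.

These conclusions do not contradict the equivalence in [9], which fixes $N$ and lets the penalty grow. They show that, at any fixed penalty, the backorder model understates the number of changes that a sufficiently large lost-sales system should make.

## 5. Conclusions

For independent normal demands with a smooth seasonal mean, we have determined how the optimal pre-planned cost depends on the number of production rates, up to constant factors and an additive constant. The lost-sales and backorder models share the threshold $N^{1/4}$, but have different exponents beyond it. The lost-sales analysis needs no formula for the optimal plan, because its estimates are uniform over drifts.

We have not determined the leading constants, and the proofs use normality through Gaussian comparison. The lower bound also requires a non-constant forecast. With a constant forecast, only the curvature of the safety stock calls for changes, and we do not determine the sharp order in that case.
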